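\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathsf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\src}{\mathrm{in}}
\newcommand{\snk}{\mathrm{out}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}

\begin{document}

\title{Nearly tight lower bounds for the monotone computation of the finite-horizon bandit index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the cost of computing the finite-horizon counterpart of the Gittins index by monotone algorithms. These build the numerator and denominator of each index value, as polynomials in the project data, using only additions and multiplications. The recursive adaptive-greedy algorithm of Ni\~no-Mora (2011) is of this kind. For projects with $n$ states, at most $N\geq 2$ transitions per state and horizon $T$, where $n,T\geq\log^4(nT)$, the worst-case cost of the index table is shown to be $Tn^2\min\{n,NT\}$ up to such factors, even if all optimal stopping rules are supplied for free. In this class and range, the known $O(T^2n^2)$ bound for sparse projects is thus nearly optimal when $T\leq n$, while the general $O(T^2n^3)$ bound can be lowered by a factor of about $T$ and no further. The exponent in the known $O(T^6)$ bound for countable-state projects is also optimal in this class: one explicit project, with two transitions per state and quadratically growing reachable sets, requires $\Omega(T^6/\log^7T)$ multiplications. For general and approximate algorithms, the paper gives reductions from clique detection that have the same exponents for certain polynomial relations between $T$ and $n$.
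\end{abstract}

\section{Introduction}
\label{s:intro}
This paper asks how far the known operation counts for the exact computation of a classic bandit index can be reduced. The literature offers algorithms and upper bounds. This paper constructs projects that are provably hard for a class of algorithms containing the standard exact one, and shows that the resulting lower bounds are nearly attained.

\subsection{The finite-horizon index}
A \emph{project} is a Markov chain $X(t)$ on a finite or countable set $\X$, with transition probabilities $p(i,j)$, rewards $R(i)$ and discount factor $0<\beta\leq1$. Its \emph{average-productivity} (AP) \emph{index} at state $i$ with $d$ periods to go is
\begin{equation}
\label{eq:index}
\lambda^*(d,i)\triangleq\max_{1\leq\tau\leq d}
\frac{\Ex_i\big[\sum_{t=0}^{\tau-1}\beta^tR(X(t))\big]}{\Ex_i\big[\sum_{t=0}^{\tau-1}\beta^t\big]},
\end{equation}
where $\tau$ ranges over stopping times. The index goes back to \citet{bjk56}. It solves the finite-horizon one-armed bandit problem, and it gives the natural finite-horizon version of the index rule of \citet{gi79} for multiarmed bandits. The \emph{index table} for horizon $T$ consists of the values $\lambda^*(d,i)$ with $1\leq d\leq T$ and $i\in\X$.

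\citet{nm11} introduced a \emph{recursive adaptive-greedy} (RAG) algorithm for this table and proved three bounds on its number of arithmetic operations:
\begin{itemize}
\item[(i)] $O(T^2n^3)$ for a general project with $n$ states;
\item[(ii)] $O(T^2n^2)$ if each state has at most $N$ transitions and $N$ is fixed (the proof gives $O(NT^2n^2)$ for any $N$);
\item[(iii)] $O(T^6)$ for the part of the table that is relevant from a given initial state of a countable-state project, if $N$ is fixed and $O(s^2)$ states can be reached within $s$ periods.
\end{itemize}

These bounds look wasteful. They spend as much on each table entry as on a complete dynamic programming (DP) pass through all $T$ stages. Yet every stage has the same transition matrix, and a sparse project is described by only $O(n)$ numbers. Moreover, $\lambda^*(d,i)$ is nondecreasing in $d$, so an optimal stopping rule need change its decision at a given state only once as time runs out.

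\subsection{The cost of the index table}
The RAG algorithm is \emph{monotone}: it obtains the optimal numerator and denominator in (\ref{eq:index}), as polynomials in the project data, by additions and multiplications. Divisions and comparisons serve only to form and rank the ratios. We prove lower bounds for all algorithms with this property, which is made precise in Definition \ref{def:mon}. The bounds rest on no hardness hypothesis, and charge nothing for finding the optimal stopping rules. Logarithms are to base two.

The main result, Theorem \ref{the:main}, holds for every $\beta$, every $2\leq N\leq n$, and all large $n$ and $T$ with $n,T\geq\log^4(nT)$. It gives a project on which every monotone algorithm performs at least
\begin{equation}
\label{eq:main}
\frac{Tn^2\min\{n,NT\}}{\log^7(nT)}
\end{equation}
multiplications. Thus, in this range and while $NT\leq n$, a monotone algorithm cannot do substantially better in the worst case than one DP pass per entry. In particular, (ii) is nearly optimal for $T\leq n$. Theorem \ref{the:count} shows that the exponent six in (iii) is optimal for monotone algorithms, already on a single fixed project. To confirm that (\ref{eq:main}) is also the right order when $NT>n$, Proposition \ref{pro:upper} gives a monotone algorithm with $O(Tn^3\log T)$ operations.

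The construction uses two devices. First, small cycles with periodic rewards make the index curves $d\mapsto\lambda^*(d,i)$ overtake one another on a prescribed schedule. Different horizons then see different parts of the project, and can share little work. Second, the optimal stopping rule acts as a sequence of deadlines, which lets elapsed time carry information. A project with $N$ transitions per state then behaves like one with about $NT$.

The same devices apply to algorithms that subtract or approximate, although there they yield reductions rather than unconditional bounds (Theorem \ref{the:clique}). For instance, detecting a $6$-clique in a graph with $M$ vertices reduces to approximating a bounded number of tables of type (iii), with $T=O(M)$, to inverse-polynomial accuracy.

Section \ref{s:prev} recalls earlier work and defines the model. Section \ref{s:net} shows how to prescribe the optimal stopping rules of a project. Sections \ref{s:finite} and \ref{s:count} prove the lower bounds for finite and countable state spaces, and Section \ref{s:upper} gives the matching algorithm. Section \ref{s:clique} treats approximate computation, and Section \ref{s:concl} discusses what remains open.

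\section{Previous approaches}
\label{s:prev}
Two lines of work are relevant, one on computing indices and one on lower bounds.

\subsection{Index computation}
Write $b(i,j)\triangleq\beta p(i,j)$ and $x^+\triangleq\max\{x,0\}$. The \emph{calibration method} approximates the index by solving, on a grid of charges $\lambda$, the DP equations
\begin{equation}
\label{eq:dp}
Q_0\equiv0,\qquad Q_d(i;\lambda)=R(i)-\lambda+\sum_jb(i,j)\,Q_{d-1}(j;\lambda)^+ .
\end{equation}
Here $Q_d(i;\lambda)$ is the largest expected discounted reward, net of a charge $\lambda$ per play, over stopping times $1\leq\tau\leq d$. It has the sign of $\lambda^*(d,i)-\lambda$.

Exact methods \citep{gi79,vwb85,nm11} work with stopping rules instead. A \emph{continuation set} $A\subseteq\{1,\ldots,T\}\times\X$ defines the rule that plays once and then continues while the pair (periods to go, state) lies in $A$. The numerator and denominator in (\ref{eq:index}) under this rule are the \emph{reward} and \emph{work measures}
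\begin{equation}
\label{eq:rw}
\begin{aligned}
r^A_d(i)&=R(i)+\sum_{j\colon(d-1,j)\in A}b(i,j)\,r^A_{d-1}(j),\\
w^A_d(i)&=1+\sum_{j\colon(d-1,j)\in A}b(i,j)\,w^A_{d-1}(j).
\end{aligned}
\end{equation}
Call a path $i=i_0,\ldots,i_k$ with $0\leq k<d$ \emph{active} if $(d-s,i_s)\in A$ for $1\leq s\leq k$. Then $w^A_d(i)$ is the sum of $b(i_0,i_1)\cdots b(i_{k-1},i_k)$ over active paths, and $r^A_d(i)$ is the same sum with the extra factor $R(i_k)$. We say that $A$ is \emph{optimal at} $(d,i)$ if $r^A_d(i)/w^A_d(i)=\lambda^*(d,i)$. The following characterization is standard; cf.\ \citet[Corollary 1]{gi79}.

\begin{lemma}
\label{lma:opt}
A set $A$ is optimal at $(d,i)$ iff, among the pairs $(s,j)$ with $1\leq s<d$ that its rule reaches with positive probability, it contains those with $\lambda^*(s,j)>\lambda^*(d,i)$ and omits those with $\lambda^*(s,j)<\lambda^*(d,i)$.
\end{lemma}
\begin{proof}
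Put $\lambda=\lambda^*(d,i)$, so that $Q_d(i;\lambda)=0$. Subtract the recursion for $r^A-\lambda w^A$ from (\ref{eq:dp}) and iterate. This expresses $\lambda w^A_d(i)-r^A_d(i)$ as the sum of the nonnegative losses $Q_s(j;\lambda)^+-Q_s(j;\lambda)1_A(s,j)$, each weighted by the discounted probability of reaching $(s,j)$. The sum vanishes iff the stated condition holds.
\end{proof}

For the infinite-horizon Gittins index, \citet{nm07} gives an algorithm with $(2/3)n^3+O(n^2)$ operations, and \citet{ggk23} reach $O(n^{2.53})$ by fast matrix multiplication. We know of no published lower bound for the AP index table beyond the size of the input and output.

\subsection{Monotone computation}
\begin{definition}
\label{def:mon}
A \emph{monotone program} is a straight-line sequence of binary additions and multiplications that starts from variables and nonnegative real constants. For a given project, the variables are the $R(i)$ and those $b(i,j)$ with $p(i,j)>0$. The program \emph{solves} the project on a set of pairs if, for each pair $(d,i)$ in the set, it computes the formal polynomials $r^A_d(i)$ and $w^A_d(i)$ for some $A$ optimal at $(d,i)$. An algorithm is \emph{monotone} if, on every input, the operations that produce its numerators and denominators form such a program.
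\end{definition}

The program may depend on the project in any way, so all work done to choose it is free. It may share and regroup partial sums and products at will. It may not subtract, divide at intermediate steps, or use the identity $\sum_jp(i,j)=1$. The RAG algorithm uses only (\ref{eq:rw}) and additive updates of it, and is therefore monotone, as are its block and countable-state versions.

Some restriction is needed for (\ref{eq:main}) to hold. If $\beta<1$ and the rewards are shifted to be positive, the AP index is the Gittins index of a chain on the $Tn$ pairs and one terminal state. The algorithm of \citet{ggk23} then takes $O((Tn)^{2.53})$ operations, which is below (\ref{eq:main}) when $N=n$ and $T\leq n^{1/4}$.

Lower bounds for monotone programs were developed by \citet{schnorr76}, \citet{valiant80} and \citet{js82}; see \citet{jukna15} for their relation to DP. We take two tools from that work: passing to the terms of extreme degree, and charging each monomial to a balanced product. \citet{kpr20} use such charging to show that treewidth governs the monotone complexity of homomorphism polynomials of fixed graphs. Their argument is the closest precedent for Proposition \ref{pro:G}, which must in addition handle many outputs and variables shared among edges.

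Three of our gadgets also have precedents. Counting time by cycles of prime lengths is classical for unary automata \citep{sm73}. Sliding a window around a cyclic word is how \citet{lvw18} reduce cliques to cycles. \citet{ps18} use the length of a path to remember a vertex.

\section{Projects with prescribed stopping rules}
\label{s:net}
This section turns a routing problem with deadlines into a project, in such a way that the project's work measures contain the solutions of the routing problem.

\subsection{Timed networks}
A \emph{timed network} is a finite acyclic digraph whose nodes are divided into \emph{layers} $C_0,\ldots,C_L$ of \emph{checkpoints}, with $L\geq2$, and sets $W_1,\ldots,W_L$ of \emph{relays}. Every arc leads from $C_{l-1}\cup W_l$ to $W_l\cup C_l$ for some $l$, called its \emph{stage}. Layer $C_0$ consists of $K$ \emph{sources} $\src_a$, and layer $C_L$ of $K$ \emph{sinks} $\snk_a$, where $0\leq a<K$. The layers have integer \emph{due times} $0=e_0<e_1<\cdots<e_L$. Each \emph{inner} checkpoint $g\in C_1\cup\cdots\cup C_{L-1}$ has a \emph{schedule} $S_g\subseteq\mathbb{Z}$, which is periodic with a given period $\pi_g$. For sources and sinks put $\pi_g=1$.

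For an integer $t$, called a \emph{day}, a \emph{$t$-tour} is a path from a source $\src_a$ to the matching sink $\snk_a$ that reaches each layer $l$ after exactly $e_l$ arcs, and has $t\in S_g$ at each of its inner checkpoints. Let
\[
F_t\triangleq\sum_{t\text{-tours}}\ \prod_{\text{arcs }(v,v')\text{ of the tour}}b(v,v').
\]
Given a horizon $T\geq e_L+3$, we use the days $0\leq t<H\triangleq T-e_L-2$, and associate with day $t$ the time-to-go $d_t\triangleq t+e_L+3$.

\subsection{The project of a timed network}
\label{s:proj}
Let $\beta=1$ for now. Fix $\theta\in\{\pm\frac13,\pm\frac23\}$ and $0<\varepsilon\leq1/(100KT^2)$. For $g\in C_l$ and $d\in\mathbb{Z}$, put $u=d+e_l-e_L-3$ and define the \emph{target index}
\begin{equation}
\label{eq:psi}
\psi_g(d)\triangleq u+
\begin{cases}
\frac14+\frac{a}{4K},&g=\src_a,\\[2pt]
\frac14+\frac{a+\theta}{4K},&g=\snk_a,\\[2pt]
\frac34\,1_{S_g}(u),&g\text{ inner}.
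\end{cases}
\end{equation}
The second term lies in $[0,\frac34]$. Hence the increments $\Delta_g(k)\triangleq\psi_g(k+3)-\psi_g(k+2)$ lie in $[\frac14,\frac74]$. They have period $\pi_g$ and sum to $\pi_g$ over a period. They depend only on the \emph{type} of $g$, by which we mean its layer together with, for inner $g$, its schedule and period.

The states of the project are the nodes of the network, one \emph{trap}, and, for each type, one \emph{dial} and a \emph{clock} with $\pi_g$ states. Let $Z(v)$ be the number of maximal network paths that start at $v$, so that $Z(v)=1$ if no arc leaves $v$. For an arc $(v,v')$ put $\rho(v,v')\triangleq Z(v')/Z(v)$. Table \ref{tab:proj} gives the rewards and transitions. If no arc leaves a node, the probability intended for its arcs goes to the trap. We call the term $2\Delta_g(k)/\varepsilon$ a \emph{bonus}.

\begin{table}[htb]
\caption{The project of a timed network.}
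\label{tab:proj}
\begin{center}
\small
\begin{tabular}{lll}
\hline
State & Reward & Next state (probability)\\
\hline
relay $v$ & $T$ & out-neighbor $v'$ ($\rho(v,v')$)\\
checkpoint $g$ & $2\psi_g(2)-T$ & its dial ($1-\varepsilon$); out-neighbor $v'$ ($\varepsilon\rho(g,v')$)\\
dial & $T$ & trap ($1-\varepsilon$); state $0$ of its clock ($\varepsilon$)\\
clock state $k$ & $T+2\Delta_g(k)/\varepsilon$ & clock state $(k+1)\bmod\pi_g$ ($1$)\\
trap & $-T$ & trap ($1$)\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{lemma}
\label{lma:target}
For every checkpoint $g$ and $2\leq d\leq T$, $|\lambda^*(d,g)-\psi_g(d)|\leq1/(40K)$.
\end{lemma}
\begin{proof}
Note that $T\geq5$, $|\psi_g(d)|\leq T-2$ and $\psi_g(2)<0$. Let $|\lambda|\leq T$. In (\ref{eq:dp}) it is optimal to stop at the trap and to continue at all clock states. Hence the dial $o$ of $g$ satisfies
\[
Q_{d-1}(o;\lambda)=(T-\lambda)\big(1+\varepsilon(d-2)\big)+2\big(\psi_g(d)-\psi_g(2)\big)\geq0 .
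\]
Substitution into (\ref{eq:dp}) gives $Q_d(g;\lambda)=2(\psi_g(d)-\lambda)+\varepsilon E$, where
\[
E=(T-\lambda)(d-2)-Q_{d-1}(o;\lambda)+\sum_{v'}\rho(g,v')\,Q_{d-1}(v';\lambda)^+ .
\]
Apart from bonuses, a play has net reward at most $2T$. A trajectory from a dial or a network node visits at most one dial, after which its expected total bonus is at most $\frac72T$. So each $Q$-term in $E$ lies in $[0,3T^2]$, and $|\varepsilon E|\leq5\varepsilon T^2\leq1/(20K)$. It follows that $Q_d(g;\lambda)$ is nonnegative at $\lambda=\psi_g(d)-1/(40K)$ and nonpositive at $\lambda=\psi_g(d)+1/(40K)$.
\end{proof}

Consider a network path from $\src_a$ that reaches a checkpoint $g\in C_l$, $l\geq1$, after $e$ arcs. We say that it \emph{passes} layer $l$ on day $t$ if one of the following holds:
\begin{itemize}
\item $e<e_l$;
\item $e=e_l$, $g$ is inner, and $t\in S_g$;
\item $e=e_l$, $g=\snk_{a'}$, and $a'+\theta>a$.
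\end{itemize}

\begin{lemma}
\label{lma:rule}
Let $0\leq t<H$ and let $A$ be optimal at $(d_t,\src_a)$. While time remains, the rule of $A$ continues at relays, dials and clock states, stops at the trap, and continues at a checkpoint iff the path followed so far passes its layer on day $t$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lma:opt}. By Lemma \ref{lma:target}, $0<\lambda^*(d_t,\src_a)<T$. Relays, dials and clock states have reward, and hence index, at least $T$. The trap has index $-T$.

A checkpoint $g\in C_l$ can be reached only along a network path. If the path has $e$ arcs, then $d=d_t-e$ periods remain, and $u=t+e_l-e$ in (\ref{eq:psi}). Since $\psi_{\src_a}(d_t)=t+\frac14+\frac{a}{4K}$, the difference $\psi_g(d)-\psi_{\src_a}(d_t)$ is positive if the path passes layer $l$ and negative otherwise. Its absolute value is at least $1/(12K)$, which exceeds $2/(40K)$. For $d\geq2$, Lemma \ref{lma:target} shows that the indices compare in the same way. For $d=1$ we have $e>e_L$, so the path does not pass, and indeed $\lambda^*(1,g)=R(g)<0$.
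\end{proof}

Discounting requires only a change of scale.

\begin{lemma}
\label{lma:disc}
Let $0<\beta<1$, and give every source and sink its own dial and clock. Then the rewards and $\varepsilon$ can be chosen so that Lemma \ref{lma:rule} still holds.
\end{lemma}
\begin{proof}
Use the targets $\Psi_g(d)\triangleq-\beta^{\psi_g(d)}$, which are ordered as the $\psi_g(d)$ are. Let $\Lambda$ be one plus the largest $|\Psi_g(d)|$ over all $g$ and $2\leq d\leq T$. Give the trap reward $-\Lambda$, relays and dials reward $\Lambda$, and checkpoint $g$ reward $(1+\beta)\Psi_g(2)-\beta\Lambda$. Give clock state $k$ reward $\Lambda$ plus the bonus
\[
(1+\beta)\beta^{-k-2}\big(\Psi_g(k+3)-\Psi_g(k+2)\big)/\varepsilon .
\]
This is positive, and has period $\pi_g$ because $\Psi_g(d+\pi_g)=\beta^{\pi_g}\Psi_g(d)$. The computation in Lemma \ref{lma:target} now gives $Q_d(g;\lambda)=(1+\beta)(\Psi_g(d)-\lambda)+O(\varepsilon)$ as $\varepsilon\to0$, uniformly for $2\leq d\leq T$ and $|\lambda|\leq\Lambda$. Thus $\lambda^*(d,g)\to\Psi_g(d)$, and the strict comparisons in Lemma \ref{lma:rule} hold for small $\varepsilon$. For $d=1$, use $\lambda^*(1,g)\leq\lambda^*(2,g)$ and note that a path arriving with two periods to go is already late.
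\end{proof}

\subsection{From work measures to tours}
The optimal rule also admits paths that are early, unfinished, or end at the wrong sink. The next result removes them at no cost, by the envelope argument of \citet{js82}.

\begin{proposition}
\label{pro:extract}
Let $\theta=\frac13$, and suppose that every source starts a $t$-tour for every $0\leq t<H$. A monotone program that solves the project on the pairs $(d_t,\src_a)$ can be converted, without increasing its number of multiplications, into one that computes $F_0,\ldots,F_{H-1}$.
\end{proposition}
\begin{proof}
Set to zero all variables other than those of network arcs. The work measure at $(d_t,\src_a)$ becomes the sum of the monomials of the active network paths from $\src_a$. By Lemma \ref{lma:rule}, a path that ends at a sink is active iff it passes every layer.

Give each arc of stage $l$ the weight $(L-l+1)K$, and add $B-a'$ if it enters $\snk_{a'}$. Take $B$ so large that paths ending at sinks outweigh all others. A path that reaches the layers at times $\tau_1,\ldots,\tau_L$ and ends at $\snk_{a'}$ has weight $B+K\sum_l\tau_l-a'$. If it is active, then $\tau_l\leq e_l$ for all $l$, and $a'\geq a$ when $\tau_L=e_L$. Since $a<K$, the active paths of largest weight are exactly the $t$-tours from $\src_a$.

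For a polynomial $f$, let $\overline f$ be the sum of its terms of largest weight, with $\overline 0=0$. When coefficients are nonnegative, $\overline{f_1f_2}=\overline{f_1}\;\overline{f_2}$, and $\overline{f_1+f_2}$ is one of $\overline{f_1}$, $\overline{f_2}$ and $\overline{f_1}+\overline{f_2}$. So, after bypassing some additions, the program computes $\overline f$ wherever it computed $f$. Adding the results over $a$ gives $F_t$.
\end{proof}

\section{A lower bound for finite-state projects}
\label{s:finite}
This section builds a network with expensive tour polynomials and derives the main theorem.

\subsection{The network}
\label{s:hard}
Fix integers $1\leq\delta\leq\nu$, powers of two $D$ and $J$ with $DJ=2^\delta$, and an odd integer $m\geq8\nu+6$. Let $\pi_1<\cdots<\pi_m$ be the first $m$ primes, and put $\gamma=\lceil\log\pi_m\rceil$, $K=2^\nu$ and $L=m+1$. Sources and sinks are indexed by \emph{labels} $v\in\{0,1\}^\nu$. We identify a block of $\delta$ bits with a pair $(i,s)$, where $0\leq i<J$ and $0\leq s<D$. A label can then be read either as $(i,s,z)$ or as $(z,j,s')$, with $z\in\{0,1\}^{\nu-\delta}$.

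For each \emph{round} $1\leq l\leq m$, layer $C_l$ has a checkpoint $(l,v,c)$ for each label $v$ and each residue $c$ modulo $\pi_l$. Its schedule is $\{t\colon t\equiv c\pmod{\pi_l}\}$. For fixed $l$ and $v$, these $\pi_l$ checkpoints are the leaves, all at depth $\gamma$, of a directed tree of out-degree at most two. The other nodes of the tree are relays, and its root is denoted $\rt(l,v)$. There is an arc from $\src_v$ to $\rt(1,v)$, and we put $\rt(m+1,v)\triangleq\snk_v$.

Each pair $(l,c)$ has its own \emph{mixer}. This consists of an input line of relays $I_0\to\cdots\to I_{2D-2}$ for each $(i,z)$, an output line of relays $O_0\to\cdots\to O_{D-1}$ for each $(z,j)$, and the following arcs:
\begin{itemize}
\item an \emph{entry} arc from checkpoint $(l,(i,s,z),c)$ to node $I_s$ of line $(i,z)$;
\item a \emph{crossing} arc from each node $I_h$ of line $(i,z)$ to node $O_0$ of line $(z,j)$, for each $j$;
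\item an \emph{exit} arc from node $O_{s'}$ of line $(z,j)$ to $\rt(l+1,(z,j,s'))$.
\end{itemize}
A mixer has fewer than $3K$ relays. A path through it has $h-s+s'+3$ arcs, and we allow it $D+2$. That is, the due times are
\[
e_l=1+l\gamma+(l-1)(D+2)\quad(1\leq l\leq m),\qquad e_L=1+m(\gamma+D+2).
\]

A $t$-tour must therefore use residue $t\bmod\pi_l$ in round $l$, and must cross at $h=D-1+s-s'$. This value always lies in $[s,2D-2]$. Hence the $t$-tours correspond one-to-one to the sequences of labels $v_1,\ldots,v_m,v_{m+1}=v_1$ in which the last $\nu-\delta$ bits of $v_l$ are the first $\nu-\delta$ bits of $v_{l+1}$. These in turn correspond one-to-one to the cyclic binary words $\xi$ with positions modulo $m\delta$, where $v_l(\xi)$ consists of the $\nu$ bits starting at position $l\delta$. In particular, every source starts a $t$-tour.

Read the $\nu+\delta$ bits of $\xi$ starting at position $l\delta$ as $(i,s,z,j,s')$. Then
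\begin{equation}
\label{eq:symbols}
v_l=(i,s,z),\qquad \eta_l\triangleq(i,z,j,D-1+s-s'),\qquad v_{l+1}=(z,j,s'),
\end{equation}
where $\eta_l$ names the crossing arc. \emph{Any two of $v_l$, $\eta_l$ and $v_{l+1}$ determine the third.} Call the variables of the entry and crossing arcs $x_{l,c,v}$ and $y_{l,c,\eta}$, and set all other variables to $1$. Then $F_t$ becomes
\[
G_t\triangleq\sum_{\xi}\ \prod_{l=1}^m x_{l,\,t\bmod\pi_l,\,v_l(\xi)}\ y_{l,\,t\bmod\pi_l,\,\eta_l(\xi)} .
\]

\subsection{Counting multiplications}
Each monomial of each $G_t$ has exactly one variable in each of $2m$ \emph{slots}, which we arrange in the cycle $\sx_1,\sy_1,\ldots,\sx_m,\sy_m$. The \emph{symbols} of $\xi$ in slots $\sx_l$ and $\sy_l$ are $v_l(\xi)$ and $\eta_l(\xi)$. The \emph{distance} between two slots is the cyclic distance between their rounds.

\begin{lemma}
\label{lma:three}
Take three distinct slots, one of which is at distance at least $\nu+1$ from the other two. At most a fraction $2^{-2\nu-\delta}$ of the words $\xi$ have prescribed symbols in all three.
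\end{lemma}
\begin{proof}
Let $\xi$ be uniformly random. The symbol in $\sx_l$ depends on a \emph{window} of $\nu$ bits starting at position $l\delta$, and that in $\sy_l$ on a window of $\nu+\delta$ bits starting there. By (\ref{eq:symbols}), a prescribed symbol in one slot has probability at most $2^{-\nu}$. Also, the first $\delta$ bits of a window are determined by its symbol and its remaining bits, and the same holds for the last $\delta$ bits.

Of any two distinct slots, one has its first or last $\delta$ bits outside the window of the other. For $\sx_l$ and $\sy_l$, take the last bits of $\sy_l$. For slots in rounds $l$ and $l+k$ with $1\leq k\leq m/2$, take the first bits of the former; the latter window does not wrap around to them, as $k\delta+\nu+\delta\leq m\delta$. Conditioning on all bits outside this block shows that two prescribed symbols have probability at most $2^{-\nu-\delta}$.

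Since $(\nu+1)\delta\geq\nu+\delta$, the window of the distant slot is disjoint from the other two. It contributes an independent factor of at most $2^{-\nu}$.
\end{proof}

\begin{proposition}
\label{pro:G}
If $H\leq2^{m/2}$, then every monotone program that computes $G_0,\ldots,G_{H-1}$ has at least $H\,2^{2\nu+\delta}=HK^2DJ$ multiplications.
\end{proposition}
\begin{proof}
We charge each of the $H2^{m\delta}$ pairs $(t,\xi)$ to a multiplication, and show that no multiplication is charged more than $2^{m\delta-2\nu-\delta}$ times.

\emph{Step 1: charging.} Walk backwards through the program from $G_t$. At each intermediate result $f$, maintain a factorization $\mu\mu_3$ of the monomial of $(t,\xi)$ with two properties: $\mu$ is a monomial of $f$ with more than $m/2$ $y$-variables, and every monomial of $f$, multiplied by $\mu_3$, is a monomial of $G_t$. Start with $\mu_3=1$.

At a sum, move to a summand that contains $\mu$. At a product $f=f_1f_2$, write $\mu=\mu_1\mu_2$ with $\mu_k$ a monomial of $f_k$. If some $\mu_k$ has more than $m/2$ $y$-variables, move to $f_k$ and absorb the other factor into $\mu_3$. Otherwise charge $(t,\xi)$ to this product. Both properties are preserved because nothing cancels, and the walk must stop before it reaches a variable or a constant. As $m$ is odd, each of the final factors $\mu_1,\mu_2,\mu_3$ has at most $(m-1)/2$ $y$-variables.

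\emph{Step 2: a multiplication serves only one day.} Fix a multiplication. Let $(t,\xi)$ and $(t',\xi')$ be charged to it, with factorizations $\mu_1\mu_2\mu_3$ and $\mu_1'\mu_2'\mu_3'$. Then $\mu_1'\mu_2\mu_3$ and $\mu_1\mu_2'\mu_3$ are monomials of $G_t$, and $\mu_1\mu_2\mu_3'$ is a monomial of $G_{t'}$. The $y$-variables of $\mu_1\mu_2$ record $t\bmod\pi_l$ for more than $m/2$ rounds. So $t-t'$ is divisible by a number exceeding $2^{m/2}\geq H$, and hence $t=t'$.

Furthermore, $\mu_k$ and $\mu_k'$ occupy the same slots, since exchanging them leaves one variable in each slot. Give these slots \emph{color} $k$. Each color has at most $(m-1)/2$ $\sy$-slots.

\emph{Step 3: a change of color fixes a symbol.} Call a slot \emph{fixed} if all words charged to the multiplication have the same symbol there, and \emph{free} otherwise. We claim:
\begin{equation}
\label{eq:claim}
\text{free slots in a common triple $(\sx_l,\sy_l,\sx_{l+1})$ have the same color.}
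\end{equation}
Indeed, if two slots of a triple have different colors, then one of the two, say of color $k$, is the only slot of its color in the triple. Replacing $\mu_k$ by $\mu_k'$ gives a monomial of $G_t$ whose word agrees with $\xi'$ in this slot and with $\xi$ in the other two. Those two symbols determine the third, so $\xi$ and $\xi'$ agree in this slot. It is therefore fixed.

\emph{Step 4: at least three slots are fixed.} Let $\alpha$ and $\alpha'$ be the numbers of fixed $\sx$-slots and $\sy$-slots. Delete the fixed $\sy$-slots from the cycle. Neighbors in the remaining cycle still lie in a common triple. The free slots form at most $\max\{\alpha,1\}$ runs in it, and each run has a single color by (\ref{eq:claim}). Counting $\sy$-slots gives
\[
m\leq\max\{\alpha,1\}\,\frac{m-1}{2}+\alpha' .
\]
Since $m>3$, this rules out $\alpha+\alpha'\leq2$.

\emph{Step 5: the fixed slots are spread out.} Suppose that all fixed slots were within distance $2\nu+1$ of one of them. Then $m-4\nu-3\geq m/2$ consecutive rounds would contain only free slots. By (\ref{eq:claim}) these would all have one color, contrary to Step 2. So two fixed slots are at distance at least $2\nu+2$, and any third fixed slot is at distance at least $\nu+1$ from one of those two. Lemma \ref{lma:three} applies to the three slots. Hence at most $2^{m\delta-2\nu-\delta}$ words are charged to the multiplication, all with the same day.
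\end{proof}

\subsection{The bound in terms of $n$, $N$ and $T$}
It remains to choose the parameters.

\begin{theorem}
\label{the:main}
There is an absolute constant $c_0$ with the following property. Let $0<\beta\leq1$, $2\leq N\leq n$, and $\min\{n,T\}\geq\max\{c_0,\log^4(nT)\}$. Then there is a project with $n$ states, at most $N$ transitions per state, rewards in $[0,1]$ and discount factor $\beta$, such that every monotone program that solves it on $\{1,\ldots,T\}\times\X$ has at least
\[
\frac{Tn^2\min\{n,NT\}}{\log^7(nT)}
\]
multiplications.
\end{theorem}
\begin{proof}
Put $\ell=\log(nT)$, which is large if $c_0$ is. Let $m$ be the least odd integer with $m\geq8\ell+6$. Chebyshev's estimate gives $\pi_m=O(\ell\log\ell)$. Choose, in turn, the largest powers of two with
\[
K\leq\frac{n}{16m\pi_m},\qquad D\leq\min\Big\{K,\frac{T}{4m}\Big\},\qquad J\leq\min\Big\{N-1,\frac KD\Big\}.
\]
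Since $n,T\geq\ell^4$, we have $K,D\geq2$. Thus $\nu=\log K$ and $\delta=\log(DJ)$ satisfy $1\leq\delta\leq\nu\leq\ell$. Take the network of Section \ref{s:hard} and its project with $\theta=\frac13$, using Lemma \ref{lma:disc} if $\beta<1$.

Each round has at most $4K\pi_m$ tree nodes and $3K\pi_m$ mixer nodes. The dials and clocks of inner checkpoints take at most $2m\pi_m^2$ states. The sources and sinks, their dials and clocks, and the trap take at most $6K+1$. The total is at most
\[
8mK\pi_m+2m\pi_m^2\leq n/2+O(\ell^3\log^2\ell)\leq n .
\]
Add isolated absorbing states to reach $n$. A node of an input line has at most $J+1\leq N$ transitions, and every other state has at most two. An increasing affine map brings the rewards into $[0,1]$ without changing the optimal continuation sets.

We have $e_L\leq T/4+O(\ell\log\ell)$, so $T/2\leq H\leq T\leq2^{m/2}$. By Propositions \ref{pro:extract} and \ref{pro:G}, at least $TK^2DJ/2$ multiplications are needed. Now $K=\Omega(n/(\ell^2\log\ell))$. Also, either $DJ=K$, or both $D>T/(8m)$ and $J>(N-1)/2\geq N/4$. Therefore
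\[
TK^2DJ=\Omega\!\left(\frac{Tn^2\min\{n,NT\}}{\ell^6\log^3\ell}\right),
\]
which gives the stated bound for large $\ell$.
\end{proof}

\section{A countable-state project with exponent six}
\label{s:count}
Let $\X_s(i_0)$ be the set of states that can be reached from $i_0$ within $s$ periods. For horizon $T$, a pair $(d,i)$ is \emph{relevant} if $1\leq d\leq T$ and $i\in\X_{T-d}(i_0)$. \citet[Sect.~4]{nm11} computes the index at all relevant pairs in $O(T^6)$ operations, assuming a bounded number of transitions per state and $|\X_s(i_0)|=O(s^2)$. There are then only $O(T^3)$ relevant pairs. The next result shows that these assumptions nevertheless allow no smaller exponent for monotone algorithms.

\begin{theorem}
\label{the:count}
For every $0<\beta\leq1$ there is a countable-state project with rewards in $[0,1]$, at most two transitions per state, and an initial state $i_0$ with $|\X_s(i_0)|=O(s^2)$, that has the following property. For every sufficiently large $T$, each monotone program that solves it on the relevant pairs has $\Omega(T^6/\log^7T)$ multiplications.
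\end{theorem}
\begin{proof}
For each large $k$, let $\Pi_k$ be the project of Theorem \ref{the:main} with $4^k$ states, $N=2$ and horizon $2^k$. It requires at least $2^{6k}/(3k)^7$ multiplications.

Take an infinite path $i_0\to i_1\to\cdots$. For each such $k$, let state $i_{2^k}$ leave the path with probability $\frac12$ and enter the root of a complete binary tree of depth $2k$. The tree has equal branching probabilities, and its leaves are the states of $\Pi_k$. All new states have reward zero. Then
\[
|\X_s(i_0)|\leq s+1+\sum_{k\colon2^k<s}2\cdot4^k=O(s^2).
\]

Given $T$, choose $k$ with $T/6<2^k\leq T/3$. Every state of $\Pi_k$ can be reached in $2^k+2k+1\leq T-2^k$ periods, so the whole table of $\Pi_k$ for horizon $2^k$ is relevant. No transition leaves $\Pi_k$. Hence a program for the relevant pairs solves $\Pi_k$ once all other variables are set to zero.
\end{proof}

\section{A matching monotone algorithm}
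\label{s:upper}
When $NT\leq n$, the $O(NT^2n^2)$ count of the RAG algorithm matches Theorem \ref{the:main} up to logarithmic factors. This section matches the remaining case. It keeps the adaptive-greedy selection rule of \citet[Sect.~3.2]{nm11}, and stores partial matrix products in a binary tree over the horizon.

We may assume that $T$ is a power of two. Let $\mathbf b_i$ be the row vector $(b(i,\cdot),R(i),1)$ of length $n+2$. Given $A$, let $\mathbf M_d$ be the matrix of order $n+2$ whose row $i\in\X$ is $\mathbf b_i$ if $(d,i)\in A$ and zero otherwise, and whose last two rows are those of the identity. By (\ref{eq:rw}), the last two entries of $\mathbf b_i\mathbf M_{d-1}\cdots\mathbf M_1$ are $r^A_d(i)$ and $w^A_d(i)$. Adding $(s,j)$ to $A$ adds the rank-one matrix $\mathbf e_j\mathbf b_j$ to $\mathbf M_s$, where $\mathbf e_j$ is a unit column vector.

The algorithm in Table \ref{tab:alg} keeps $A=\{(d,i)\colon d>d_i\}$. The pairs $(d_i,i)$ with $d_i\geq1$ are the \emph{candidates}. With $I$ ranging over the dyadic subintervals of $\{1,\ldots,T\}$, it stores
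\[
\mathbf M_I\triangleq\mathbf M_{\max I}\cdots\mathbf M_{\min I},\qquad
\mathbf u_{i,I}\triangleq\mathbf b_i\mathbf M_{d_i-1}\cdots\mathbf M_{\min I}\quad(d_i\in I).
\]
Empty products are the identity.

\begin{table}[htb]
\caption{Adaptive-greedy index algorithm with a product tree.}
\label{tab:alg}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
Set $d_i:=T$ for all $i$, and initialize the $\mathbf M_I$ and $\mathbf u_{i,I}$ for $A=\emptyset$.\\
\textbf{Repeat} $Tn$ times:
\begin{enumerate}
\item Read $r^A$ and $w^A$ for each candidate from $\mathbf u_{i,\{1,\ldots,T\}}$. Choose a candidate $(s,j)$ of largest ratio, and output that ratio as $\lambda^*(s,j)$.
\item For each $I\ni s$, compute $\mathbf c_I:=\mathbf M_{\max I}\cdots\mathbf M_{s+1}\mathbf e_j$, and set $\mathbf M_I:=\mathbf M_I+\mathbf c_I\mathbf u_{j,I}$.
\item For each $i$ with $d_i>s$, let $I'\ni d_i$ and $I''\ni s$ be the halves of the smallest dyadic interval containing both. For each $I\supseteq\{s,d_i\}$, set $\mathbf u_{i,I}:=\mathbf u_{i,I}+(\mathbf u_{i,I'}\mathbf c_{I''})\,\mathbf u_{j,I}$.
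\item Set $d_j:=s-1$. If $d_j\geq1$, compute the vectors $\mathbf u_{j,I}$ afresh.
\end{enumerate}
\end{minipage}}
\end{center}
\end{table}

\begin{proposition}
\label{pro:upper}
For an $n$-state project and $T\geq2$, the algorithm in Table \ref{tab:alg} is monotone and computes the index table in $O(Tn^3\log T)$ operations and $O(Tn^2)$ space.
\end{proposition}
\begin{proof}
Steps 2 and 3 add the effect of the rank-one change to every stored product that contains $\mathbf M_s$; note that $\mathbf u_{i,I'}\mathbf c_{I''}=\mathbf b_i\mathbf M_{d_i-1}\cdots\mathbf M_{s+1}\mathbf e_j$. So the stored quantities remain correct, and they are formed by additions and multiplications only.

Assume inductively that no pair outside $A$ has a larger index than a pair in $A$, and let $\lambda$ be the largest index outside $A$. As the index is nondecreasing in $d$, some candidate has index $\lambda$. By Lemma \ref{lma:opt}, its ratio is $\lambda$. The ratio of any candidate is at most its index, which is at most $\lambda$. Hence the chosen candidate has ratio and index $\lambda$, and the induction continues.

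Initially each $\mathbf M_I$ equals $\mathrm{diag}(0,\ldots,0,1,1)$. Passing from an interval to its parent either leaves $\mathbf c_I$ unchanged or multiplies it by the matrix of the sibling interval, and likewise for $\mathbf u_{j,I}$. So each repetition costs $O(n^2\log T)$ operations. The $2T-1$ matrices dominate the storage.
\end{proof}

\section{Approximate computation and clique detection}
\label{s:clique}
This section puts no restriction on the algorithm, and asks only for approximate index values. Throughout, $\beta=1$. The next lemma takes the place of Proposition \ref{pro:extract}.

\begin{lemma}
\label{lma:read}
Given a timed network and $T\geq e_L+3$, put $Z=\max_aZ(\src_a)$ and $\varepsilon=1/(100KT^2Z)$. Consider the $2^{L+1}$ projects obtained by emptying the schedules in any set of inner layers and choosing any $\theta\in\{\pm\frac13,\pm\frac23\}$. From their index tables, known to additive error $\varepsilon^L/(100KZ)$, the numbers of $t$-tours for all $0\leq t<H$ can be found in $O(2^LHK)$ operations.
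\end{lemma}
\begin{proof}
For $U\subseteq\{1,\ldots,L\}$, empty the schedules of the inner layers in $U$. Use the two values $\theta=\frac13,\frac23$ if $L\notin U$, and $\theta=-\frac23,-\frac13$ if $L\in U$. Fix $t$ and $a$, and let $P_U$ be the number of paths from $\src_a$ to a sink that pass every layer.

The two projects differ only in the sink rewards, by $1/(6K)$. By Lemma \ref{lma:rule} they have the same optimal rule at $(d_t,\src_a)$, and its work measure $w$ satisfies $2-\varepsilon\leq w\leq2+2\varepsilon T$. Every path from $\src_a$ to a sink has probability $\varepsilon^L/Z(\src_a)$. Hence the difference of the two indices, multiplied by $12KZ(\src_a)\varepsilon^{-L}$, equals $2P_U/w$. This is within $2\varepsilon TZ\leq0.02$ of $P_U$. The errors in the indices add at most $0.24$, so rounding recovers $P_U$.

For a path from $\src_a$ to a sink, let $\chi_l$ and $\chi_l'$ indicate that it passes layer $l$ when $l\notin U$ and when $l\in U$, respectively. Then $\chi_l-\chi_l'$ indicates arrival exactly at time $e_l$, at a checkpoint with $t\in S_g$ if $l<L$, and at $\snk_a$ if $l=L$. Expanding $\prod_l(\chi_l-\chi_l')$ shows that $\sum_U(-1)^{|U|}P_U$ counts the $t$-tours from $\src_a$.
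\end{proof}

\begin{theorem}
\label{the:clique}
Fix an integer $q$. In each case below, deciding whether a graph with $M$ vertices has a $k$-clique reduces to approximating $O(1)$ index tables to additive error $M^{-c}$, where $c$ depends only on $q$. The reduction takes $O(M^{q+1})$ operations on rationals of $O(\log M)$ bits.
\begin{itemize}
\item[\textup{(a)}] $q\geq1$ and $k=q+3$, with $n=O(M)$ and $T=O(M^q)$.
\item[\textup{(b)}] $q\geq2$ and $k=2q+2$, with $n=O(M^q)$, $T=O(M)$ and $N=2$.
\item[\textup{(c)}] $q=2$ and $k=6$, with $T=O(M)$, $N=2$ and $|\X_s(i_0)|=O(s^2)$ uniformly in the graph, where only relevant pairs are used.
\end{itemize}
\end{theorem}
\begin{proof}
Let the vertices be $0,\ldots,M-1$, and write $\sim$ for adjacency. In each network below $L$ is bounded, and $K$, $T$ and $Z$ are polynomial in $M$. So Lemma \ref{lma:read} counts tours with the stated accuracy and cost.

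(a) By Bertrand's postulate, choose distinct primes $\pi_1,\ldots,\pi_q\geq M$ of size $O(M)$. Treat residues of $M$ or more as isolated vertices. Use $3q$ inner layers, in three blocks of $q$, with no relays and with $e_l=l$. Every layer has one checkpoint per vertex. In the $h$th layer of a block, vertex $v$ has schedule $\{t\colon(t\bmod\pi_h)\sim v\}$. Join copies of the same vertex from the sources to the first block, and between consecutive layers of a block. Join adjacent vertices from each block to the next, and from the last block to the sinks.

A $t$-tour is then a triangle whose vertices are adjacent to all the $t\bmod\pi_h$. Choose $T$ so that $H=\pi_1\cdots\pi_q$. By the Chinese remainder theorem, a $(q+3)$-clique exists iff there is a tour on some day whose $q$ residues form a clique.

To keep $n=O(M)$, let all types of period $\pi$ share one clock with $\pi$ states. One marked state carries the bonus $2\pi/\varepsilon$, and the others carry none. For $0\leq h<\pi$, the dial of $g$ enters the clock $h$ steps before the mark with probability $\varepsilon\Delta_g(h)/\pi$. The expected bonus in each later period is as before, so the proofs of Lemmas \ref{lma:target}, \ref{lma:rule} and \ref{lma:read} are unchanged.

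(b) Use $2q+1$ inner layers, and index the checkpoints of every layer by $q$-tuples $v$ of vertices. An inner checkpoint has schedule $\{t\colon(t\bmod M)\sim v_1\}$ if $v$ is a $q$-clique, and the empty schedule otherwise. Join each source to its copy in layer $1$, with $e_1=1$.

Between each later pair of layers, use input lines $(i,z)$ and output lines $(z,j)$ with nodes numbered $0,\ldots,M-1$, where $i,j$ are vertices and $z$ is a $(q-2)$-tuple. Checkpoint $(i,s,z)$ has an arc to node $s$ of line $(i,z)$. The last node of this line is the root of a binary tree with one leaf at depth $\gamma=\lceil\log M\rceil$ for each $j\sim i$. That leaf has an arc to node $0$ of line $(z,j)$. Node $s'$ of line $(z,j)$ has an arc to checkpoint $(s',z,j)$ of the next layer. Such a passage has $M+\gamma+2+s'-s$ arcs. Setting $e_{l+1}-e_l=M+\gamma+2$ forces $s'=s$ on a tour.

A $t$-tour with $0\leq t<M$ is thus a cyclic sequence of $2q+1$ neighbors of $t$ in which any two entries at cyclic distance at most $q$ are adjacent. This covers all pairs, so the entries form a $(2q+2)$-clique with $t$. Conversely, every such clique gives a tour. Choose $T$ so that $H=M$. The network has $O(M^q)$ nodes, and its $O(M)$ types need $O(M^2)$ clock states. Every state has at most two transitions.

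(c) Precede each project of (b), for $q=2$, by a path of length $M$ from $i_0$, followed by a balanced binary tree whose leaves are the project's states. Then $|\X_s(i_0)|\leq s+1$ for $s\leq M$, and there are $O(M^2)$ states in all. Increasing the horizon by $M+O(\log M)$ makes the original table relevant.
\end{proof}

In the three cases, $Tn^3$, $T^2n^2$ and $T^6$, respectively, are $O(M^k)$. An algorithm that beat one of these counts by a polynomial factor in the corresponding range, at the stated accuracy, would therefore find cliques polynomially faster than exhaustive search. Algebraic methods can do that \citep{np85}. The \emph{combinatorial clique hypothesis} \citep[Hypothesis 1.3]{lvw18} asserts that combinatorial methods cannot. That class is only informally defined, and related hypotheses have recently been refuted \citep{av26,fischer26}, so we claim only the reduction.

\section{Conclusions}
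\label{s:concl}
This paper has shown that, for $n,T\geq\log^4(nT)$, the worst-case monotone cost of the AP index table is $Tn^2\min\{n,NT\}$ up to logarithmic factors. Among monotone algorithms, the RAG algorithm is nearly optimal until $NT$ reaches $n$. Beyond that point its bound can be improved by a factor of about $NT/n$, and by no more. The exponent six for countable-state projects cannot be improved in this class. The lower bounds use only the denominators of the index values, so the cost lies in evaluating the optimal stopping rules even after they have been found.

Three questions remain. The first is to close the logarithmic gap. The second is whether the bounds survive when intermediate divisions are allowed but subtractions are not. The third concerns the Bernoulli bandit with Beta priors. It satisfies the same sparsity and growth assumptions as the project of Theorem \ref{the:count}, but it has much more structure, and no lower bound for it is claimed here. The theorem shows that a monotone algorithm with a smaller exponent for that model must use some of this further structure.

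\end{document}
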